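\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\KKT}{\mathrm{KKT}}

\title{Linear Programming Beyond One GPU: Unconditional Communication and Pass Lower Bounds in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear program (LP) does not fit on one GPU, restarted primal-dual hybrid gradient (PDHG) must exchange vectors between devices, or reread the matrix, at every iteration. \emph{Can some other algorithm avoid this cost?} We show that in high dimension, in the worst case, it cannot. Consider LPs with $m$ rows, at most $d$ nonzeros per row and sharpness condition number $\kappa$, to be solved to relative accuracy $\epsilon\le10^{-3}$. Suppose $\kappa$ exceeds an absolute constant and $d$ exceeds a fixed polynomial in $\kappa/\epsilon$. Then two devices holding half of the columns each must exchange $\Omega(m\kappa\log(1/\epsilon))$ bits. A single device with at most $md/\mathrm{poly}(\kappa/\epsilon)$ bits of memory must make $\Omega(\kappa\log(1/\epsilon))$ passes over the columns. The bounds are unconditional and hold for all randomized algorithms with unlimited local computation. Restarted PDHG matches the first up to a logarithmic factor and the second up to a constant. The same proof shows that, in high dimension, the two-party communication complexity of strongly convex quadratic minimization grows with the square root of the condition number.
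\end{abstract}

\section{Introduction}
First-order methods have made GPUs a practical platform for linear programming (LP). Lu and Yang \cite{cupdlp} showed that cuPDLP.jl, their implementation of restarted primal-dual hybrid gradient (PDHG), competes with a commercial solver on standard benchmarks. Their design rests on one principle: data transfer is slow, so the instance and all iterates stay in the memory of a single GPU.

This principle cannot be followed once the instance outgrows the device. One can then split the matrix among several GPUs, as recent distributed solvers do \cite{deza}, and exchange vectors at every iteration. Alternatively, one can keep the matrix on the host and stream it through the GPU at every iteration. In both cases the traffic is proportional to the iteration count $O(\kappa\log(1/\epsilon))$, where $\kappa$ is the ratio of $\|A\|_2$ to the sharpness constant.

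This iteration count is known to be optimal for methods whose iterates lie in the span of earlier matrix-vector products \cite{ahll}. That leaves much room. A device that holds half of the matrix can presolve, factorize or sparsify it. It can send a preconditioner instead of an iterate, or a handful of bits instead of a vector. None of these options is covered by a span argument. This leads to the question of this paper:
\begin{center}
\textit{If an LP does not fit on one GPU, can any algorithm move much less data than restarted PDHG?}
\end{center}
We give a negative worst-case answer in high dimension. Let the LP have $m$ rows and at most $d$ nonzeros per row. Suppose $\kappa$ exceeds an absolute constant, $\epsilon\le 10^{-3}$, and $d$ exceeds a fixed polynomial in $\kappa/\epsilon$. For arbitrary randomized algorithms, Theorem \ref{thm:main} shows the following.
\begin{itemize}
\item Two devices that share the columns must exchange $\Omega(m\kappa\log(1/\epsilon))$ bits, in however many rounds.
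\item They need $\Omega(\kappa\log(1/\epsilon))$ messages, unless they send $md/\mathrm{poly}(\kappa/\epsilon)$ bits, which is the number of nonzeros divided by a factor independent of the dimension.
\item One device with at most $md/\mathrm{poly}(\kappa/\epsilon)$ bits of memory needs $\Omega(\kappa\log(1/\epsilon))$ passes over the columns.
\end{itemize}
Table \ref{tab:compare} compares these bounds with restarted PDHG. Corollary \ref{cor:quad} gives the analogous bounds for minimizing a sum of two strongly convex quadratics.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
 & \textbf{Restarted PDHG} & \textbf{Every algorithm}\\ \hline
Bits & $O(m\kappa\log\frac1\epsilon\cdot\log\frac\kappa\epsilon)$ & $\Omega(m\kappa\log\frac1\epsilon)$\\
Messages & $O(\kappa\log\frac1\epsilon)$ & $\Omega(\kappa\log\frac1\epsilon)$\\
Passes & $O(\kappa\log\frac1\epsilon)$ & $\Omega(\kappa\log\frac1\epsilon)$\\ \hline
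\end{tabular}
\caption{Data movement under the assumptions of Theorem \ref{thm:main}. The last two lower bounds assume at most $md/\mathrm{poly}(\kappa/\epsilon)$ bits of total communication and of memory, respectively.}
\label{tab:compare}
\end{table}

The hard instances are linear systems $(I-\theta W)\xi=e$ written as LPs, where the orthogonal matrix $W$ is built from two random rotations, one per device. We summarize what the devices have told each other by the posterior mean $M$ of $W$. A transport inequality shows that, after a cheap modification of the protocol, $M^te$ captures essentially all that an observer can predict about $W^te$. We then cut the protocol into phases according to how far $M$ has moved. On average a phase costs a number of bits proportional to the dimension, and it makes only a constant number of further powers predictable.

For equations alone, memory for a dense $m\times m$ factorization removes the need for many passes. Theorem \ref{thm:sign} shows that sign constraints change this. With polynomially many columns, LP feasibility needs $\Omega(m^{1/3})$ passes for any fixed polynomial amount of memory.

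\subsection{Related literature}
{\bf Restarted PDHG.} Applegate et al.\ \cite{ahll} proved the linear rate of restarted PDHG under sharpness, with a matching lower bound for span-respecting methods. The algorithm underlies PDLP \cite{pdlp} and cuPDLP.jl \cite{cupdlp}. We use the sharpness constant of the KKT error from \cite[Appendix A]{cupdlp}.

{\bf Oracle lower bounds.} The span assumption has been removed for randomized algorithms that see the matrix only through matrix-vector products \cite{bhsw,dem}. Marsden et al.\ \cite{mssv} proved memory-query tradeoffs for a first-order oracle. In our models a device reads the entries and may compute any function of them.

{\bf Communication complexity of optimization.} Tsitsiklis and Luo \cite{tl} introduced the two-party problem and proved lower bounds of the form dimension times a logarithm. Korhonen and Alistarh \cite{ka} extended such bounds to many machines. Lower bounds quadratic in the dimension are known for linear systems and related problems \cite{vww,ghadiri}, but they do not determine the dependence on a prescribed condition number. The closest work is that of Arjevani and Shamir \cite{as}. They obtained the accelerated lower bound on rounds under a structural assumption on the local updates, and an assumption-free bound for a single round. To our knowledge, the accelerated lower bound was not known for unrestricted protocols, either for rounds or for bits.

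{\bf Streaming LP.} Multi-pass algorithms and lower bounds in low dimension appear in \cite{cc,akz}. Polynomial pass lower bounds for graph problems with subquadratic memory appear in \cite{ack}. Liu et al.\ \cite{liu} gave an interior-point method with $\widetilde O(m^2)$ memory and $\widetilde O(\sqrt m\log(1/\epsilon))$ passes, where $m$ is the smaller dimension.

{\bf Techniques.} Viewing a protocol as a martingale of posterior means, and revealing directions of large posterior variance, are ideas of Girish, Sinha, Tal and Wu \cite{gstw}. Revealing a chain one link at a time is standard in pointer chasing \cite{nw}. The direct-sum argument through information cost is from \cite{cswy}.

\section{Restarted PDHG beyond one GPU}
This section describes the class of LPs (Section \ref{sec:lp}), the two models (Section \ref{sec:models}) and the cost of restarted PDHG in them (Section \ref{sec:upper}). Unmarked norms are Euclidean or spectral.

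\subsection{Sharp linear programs}\label{sec:lp}
We work with the standard form
\begin{equation}\label{eq:lp}
\min\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge0\ .
\end{equation}
Let $\mathcal Z^*=\mathcal X^*\times\mathcal Y^*$ be the set of primal-dual optimal solutions, and for $z=(x,y)$ let
\[
\KKT(z)=\big\|\big(Ax-b,\ [-x]^+,\ [A^\top y-c]^+,\ [c^\top x-b^\top y]^+\big)\big\|\ .
\]
Denote by $\mathcal L(m,d,\kappa)$ the instances of \eqref{eq:lp} with $m$ rows, $2m$ columns, at most $d$ nonzeros in each row and column, and rational data of $O(\log m)$ bits, such that
\[
\|A\|\le1,\qquad \dist(0,\mathcal Z^*)\le1,\qquad \dist(z,\mathcal Z^*)\le\kappa\,\KKT(z)\ \text{ for all }z\ .
\]
We call $x$ an \emph{$\epsilon$-solution} if $\dist(x,\mathcal X^*)\le\epsilon\,\dist(0,\mathcal Z^*)$.

\subsection{Models of data movement}\label{sec:models}
In both models $b$ and $c$ are known, local computation and randomness are free, and an algorithm must succeed with probability at least $2/3$ on every instance. Costs are worst-case.

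{\bf Two devices.} The first device holds the first $m$ columns of $A$, and the second holds the rest. They send bits according to a protocol in which the bits sent so far determine who speaks next. A \emph{message} is a maximal run of bits from one device. At the end, either each device outputs the variables of its own columns, or one device outputs all variables.

{\bf Streaming.} One device reads the columns in their given order, in several passes, and keeps $S$ bits between consecutive columns. During the last pass it writes $x_i$ upon reading column $i$.

\subsection{The cost of restarted PDHG}\label{sec:upper}
With step-size $1/2$, a PDHG iteration is
\[
x'=\big[x-\tfrac12(c-A^\top y)\big]^+,\qquad y'=y+\tfrac12\big(b-A(2x'-x)\big)\ .
\]
Started at the origin and restarted from the average every $\Theta(\kappa)$ iterations, it finds an $\epsilon$-solution of any instance in $\mathcal L(m,d,\kappa)$ in $O(\kappa\log(1/\epsilon))$ iterations \cite{ahll}. An iteration takes one pass with $O(m)$ stored numbers. On two devices it takes two messages, namely the two halves of the product $A(2x'-x)$. The iteration is nonexpansive in a norm equivalent to the Euclidean one, so rounding errors accumulate at most additively. It therefore suffices to send each vector to relative accuracy $(\epsilon/\kappa)^{O(1)}$, which takes $O(m\log(\kappa/\epsilon))$ bits. This gives the middle column of Table \ref{tab:compare}.

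\section{Lower bounds for all algorithms}
We state the results in Section \ref{sec:results} and introduce the hard random system in Section \ref{sec:hard}. Section \ref{sec:reduction} turns that system into sparse LPs.

\subsection{Main results}\label{sec:results}
\begin{thm}\label{thm:main}
There are absolute constants $c_1,\kappa_0,C>0$ with the following property. Suppose $\kappa\ge\kappa_0$, $0<\epsilon\le10^{-3}$ and $(\kappa/\epsilon)^{C+1}\le d\le m$. Consider finding $\epsilon$-solutions of the instances in $\mathcal L(m,d,\kappa)$.
\begin{enumerate}
\item[(i)] Every two-device protocol sends at least $c_1m\kappa\ln(1/\epsilon)$ bits.
\item[(ii)] Every two-device protocol that sends at most $md\,(\epsilon/\kappa)^C$ bits uses at least $c_1\kappa\ln(1/\epsilon)$ messages.
\item[(iii)] Every streaming algorithm with $S\le md\,(\epsilon/\kappa)^{C+1}$ makes at least $c_1\kappa\ln(1/\epsilon)$ passes.
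\end{enumerate}
\end{thm}

\begin{rem}
For fixed $\kappa$ and $\epsilon$, the theorem applies to matrices with a bounded number of nonzeros per row. At the dense end $d=m$, part (iii) says that memory $m^{1.99}$ saves at most a constant factor over PDHG when $\kappa/\epsilon$ is at most a small power of $m$. The proof gives $C=230$, which we have not optimized. The result is thus asymptotic and makes no prediction for particular benchmark instances.
\end{rem}

\begin{cor}\label{cor:quad}
Suppose $Q$ exceeds an absolute constant, $0<\epsilon\le10^{-3}$ and $n\ge(Q/\epsilon)^{C+1}$. Let two parties hold quadratics $f_1,f_2$ on $\R^{2n}$, each with Hessian eigenvalues in $[1,Q]$, and let $x^*$ minimize $f_1+f_2$. Any randomized protocol that finds $x$ with $\|x-x^*\|\le\epsilon\|x^*\|$ with probability $2/3$ sends $\Omega(n\sqrt Q\log(1/\epsilon))$ bits. If it sends at most $n^2(\epsilon/Q)^C$ bits, it uses $\Omega(\sqrt Q\log(1/\epsilon))$ messages.
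\end{cor}

The hard instances above are linear systems. A linear system with $m$ rows and any number of columns can be solved in two passes by accumulating $AA^\top$ in $O(m^2)$ stored numbers. The next result, a short reduction from pointer chasing proved in Appendix \ref{app:sign}, shows that nothing similar is possible with sign constraints. It makes no sharpness assumption.

\begin{thm}\label{thm:sign}
Fix an integer $a\ge1$. For infinitely many $m$ there is a family of feasible systems $Ax=b$, $x\ge0$, with $m$ rows, $m^{O(a)}$ columns and data in $\{0,\pm1\}$, with the following property. Every streaming algorithm with $S\le m^a$ that finds $x\ge0$ with $\|Ax-b\|_1\le\|b\|_1/8$ makes $\Omega_a(m^{1/3})$ passes.
\end{thm}

\subsection{The random system}\label{sec:hard}
Let $U$ and $V$ be independent Haar-distributed elements of $SO(n)$, held by Alice and Bob respectively. Let $e\in\R^{2n}$ be the first coordinate vector. For an integer $k\ge2$, put
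\begin{equation}\label{eq:system}
W=\begin{pmatrix}0&V\\U&0\end{pmatrix},\qquad\theta=1-\frac1k,\qquad \xi=(I-\theta W)^{-1}e=\sum_{t\ge0}\theta^tW^te\ .
\end{equation}
Since $W$ is orthogonal, the singular values of $I-\theta W$ lie in $[1/k,2]$, and $1/2\le\|\xi\|\le k$.

We allow protocols with private randomness. The \emph{information cost} of a protocol is the mutual information, in nats, between $(U,V)$ and the bits sent. An output is \emph{public} if it is a function of these bits. The following theorem is the core of the paper and is proved in Section \ref{sec:proof}.

\begin{thm}\label{thm:core}
There is an absolute constant $k_0$ such that the following holds with $c_0=10^{-7}$. Let $k\ge k_0$, $0<\epsilon\le1/16$, $\lambda=k/\epsilon$ and $n\ge\lambda^{220}$. Then
\begin{enumerate}
\item[(i)] $\E\|\xi\|^2\le2k$.
\item[(ii)] Suppose a protocol has at most $r$ messages, information cost at most $I_0\le n^2\lambda^{-220}$, and public output $\hat\xi$. If $\min\{r,I_0/n\}\le c_0k\ln(1/\epsilon)$, then
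$\Pr\big[\|\hat\xi-\xi\|\le\epsilon\sqrt k\big]\le1/10$.
\end{enumerate}
\end{thm}

\subsection{From the random system to sparse LPs}\label{sec:reduction}
\begin{prop}\label{prop:sum}
Let $k,\epsilon,\lambda,n$ be as in Theorem \ref{thm:core}. Take $p\ge1$ independent copies of \eqref{eq:system}, and let $\bar\xi=(\xi_1,\dots,\xi_p)$. Suppose a deterministic protocol with at most $r$ messages and at most $B\le pn^2\lambda^{-220}/2$ bits has a public output that is within $\epsilon\|\bar\xi\|/7$ of $\bar\xi$ with probability at least $2/3$. Then
\[
\min\{r,\ 2B/(pn)\}>c_0k\ln(1/\epsilon)\ .
\]
\end{prop}
\begin{proof}
Suppose not. The copies are independent, so their mutual informations with the bits sent sum to at most $B$. Call a copy \emph{light} if its mutual information is at most $2B/p$. At least $p/2$ copies are light.

Theorem \ref{thm:core}(ii) applies to each light copy, with the other copies serving as private randomness. By Markov's inequality, with probability at least $4/5$, at least half of the light copies have error above $\epsilon\sqrt k$. The total squared error then exceeds $p\epsilon^2k/4$. By part (i), $\|\bar\xi\|^2\le10pk$ with probability at least $4/5$. So with probability at least $3/5$ the relative error exceeds $\epsilon/\sqrt{40}>\epsilon/7$, a contradiction.
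\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $C=230$, $k=\lfloor\kappa/13\rfloor$, $n=\lfloor d/4\rfloor$ and $p=\lfloor m/(2n)\rfloor$, so that $pn\ge m/4$.

{\bf The instance.} Take $p$ independent copies of $W$, and round their entries to multiples of $n^{-2}$. This moves each copy by at most $1/n$ in norm. Place the rounded copies on the diagonal of an $m\times m$ matrix $\widetilde W$, padded with zeros, and let $\bar e=(e,\dots,e,0)\in\R^m$. Define
\[
G=\tfrac13(I-\theta\widetilde W),\qquad A=(G,\,-G),\qquad b=\bar e/(6km),\qquad c=0\ .
\]
Each column depends on a single $U$, on a single $V$, or on neither. Order the columns so that the first half depends only on the $U$'s and the second half only on the $V$'s.

We check that this LP lies in $\mathcal L(m,d,\kappa)$. Rows and columns have at most $2(n+1)\le d$ nonzeros. We have $\|A\|=\sqrt2\|G\|\le1$ and $\|G^{-1}\|\le6k$. Since $\|[A^\top y]^+\|=\|G^\top y\|$, we get $\mathcal Y^*=\{0\}$ and $\|y\|\le6k\|[A^\top y]^+\|$. Given $x$, put $w=G^{-1}(b-A[x]^+)$. The point $[x]^++([w]^+,[-w]^+)$ is feasible, hence optimal. Therefore
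\[
\dist(z,\mathcal Z^*)\le7k\big(\|Ax-b\|+\|[-x]^+\|+\|[A^\top y]^+\|\big)\le13k\,\KKT(z)\ .
\]
Finally, $\dist(0,\mathcal Z^*)=\|G^{-1}b\|\le1$.

{\bf Parts (i) and (ii).} Consider a protocol with $B$ bits and $r$ messages. Fix its randomness so that it succeeds with probability at least $2/3$ on our random instance. The vector $\tilde\xi=(I-\theta\widetilde W)^{-1}\bar e$ equals $2km\,G^{-1}b$, and it lies within $(2k/n)\|\bar\xi\|\le\epsilon\|\bar\xi\|/4$ of $\bar\xi$ (padded with zeros). If $x=(x',x'')$ is an $\epsilon$-solution, then $2km(x'-x'')$ lies within $\sqrt2\epsilon\|\tilde\xi\|$ of $\tilde\xi$.

Discard the padding coordinates. Each party now sends the part of $2km(x'-x'')$ that it knows, rounded to an $(\epsilon\sqrt p/8)$-net of the ball of radius $3k\sqrt p$. This adds at most two messages and $O(m\log(\kappa/\epsilon))$ bits. Since $\sqrt p/2\le\|\bar\xi\|\le k\sqrt p$, on success we obtain a public output within $3\epsilon\|\bar\xi\|$ of $\bar\xi$.

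If $B\le md(\epsilon/\kappa)^{C}$ and $\kappa_0$ is large, Proposition \ref{prop:sum} applies with $21\epsilon$ in place of $\epsilon$. As $21\epsilon\le\sqrt\epsilon$, it gives
\[
\min\big\{r+2,\ 8B/m+O(\log(\kappa/\epsilon))\big\}>\tfrac12c_0k\ln(1/\epsilon)\ .
\]
For large $\kappa_0$ the additive terms on the left are at most half of the right side. This proves (ii), and it proves (i) for such $B$. Otherwise $B>md(\epsilon/\kappa)^C\ge m\kappa/\epsilon$, and (i) holds directly.

{\bf Part (iii).} Two devices can simulate $P$ passes with $2P-1$ messages of $S$ bits each. If $2P>\kappa/\epsilon$, there is nothing to prove. Otherwise they send at most $md(\epsilon/\kappa)^C$ bits, and (ii) applies after halving $c_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:quad}]
Let $k=\lfloor\sqrt Q/2\rfloor$. For $x=(u,v)\in\R^n\times\R^n$, put
\[
f_1=\tfrac{1+\theta^2}4\|x\|^2-\theta v^\top Uu,\qquad
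f_2=\tfrac{1+\theta^2}4\|x\|^2-\theta u^\top Vv-(u-\theta Vv)_1\ .
\]
Each Hessian has eigenvalues $(1\pm\theta)^2/2$, whose ratio is at most $Q$, so a common rescaling puts them in $[1,Q]$. Moreover $f_1+f_2=\frac12\|(I-\theta W)x-e\|^2-\frac12$, so $x^*=\xi$. Make the output public as above and apply Proposition \ref{prop:sum} with $p=1$.
\end{proof}

\section{Analysis of the random system}\label{sec:proof}
This section proves Theorem \ref{thm:core}. Section \ref{sec:clean} controls the posterior mean and variance of $W$. Section \ref{sec:powers} compares powers of $W$ with powers of its posterior mean. Section \ref{sec:phases} bounds the progress of a protocol, and Section \ref{sec:finish} concludes.

We take $k_0$ large enough whenever needed; note that $\lambda\ge k_0$. Write $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$, and fix
\begin{equation}\label{eq:params}
T_*=\lfloor2\lambda^2\rfloor,\qquad\zeta=\lambda^{-26},\qquad\eta=\lambda^{-21},\qquad j=\lceil\zeta^2n\rceil,\qquad\delta=120/n\ .
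\end{equation}
Then $j\le2\zeta^2n$ and $n^{-1/2}\le\zeta$. Since $(\ln n)/n\le n^{-1/2}\le\lambda^{-110}$, we also have
\begin{equation}\label{eq:budget}
2n^2\lambda^{-220}+2T_*n\ln n\le\zeta^4n^2\ .
\end{equation}

\subsection{Transcripts and posterior means}\label{sec:clean}
A \emph{transcript} is a countably valued random variable $\Pi$ such that $U$ and $V$ are independent given $\Pi$. We write $I(\Pi)$ for the mutual information between $(U,V)$ and $\Pi$, and $M(\Pi)=\E[W\mid\Pi]$. Note that $\|M(\Pi)\|\le1$.

By the rectangle property of protocols, the communication up to any stopping time is a transcript. Moreover, the posterior distribution of one party's matrix does not change while the other party speaks. Appending a function of $(\Pi,U)$, or of $(\Pi,V)$, to a transcript $\Pi$ gives another transcript.

The only analytic fact we import is the transport inequality on $SO(n)$. If $n\ge10$ and $\mu$ has relative entropy $H$ with respect to Haar measure, then there is a coupling of $V\sim\mu$ with a Haar matrix $V'$ such that
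\begin{equation}\label{eq:T2}
\E\|V-V'\|_F^2\le\frac{8H}{n-2}\le\frac{10H}n\ .
\end{equation}
This follows from \cite{ov}, since $SO(n)$ has Ricci curvature $(n-2)/4$; see \cite[Chapter 5]{meckes}.

\begin{lem}\label{lem:transport}
Let $\Pi$ be a transcript.
\begin{enumerate}
\item[(i)] There is a matrix $V'$ such that, given $\Pi$, it is Haar distributed and $(V,V')$ is independent of $U$, and $\E\|V-V'\|_F^2\le10I(\Pi)/n$. The same holds with $U$ and $V$ exchanged.
\item[(ii)] $\E\|M(\Pi)\|_F^2\le10I(\Pi)/n$.
\end{enumerate}
\end{lem}
\begin{proof}
The prior and the posterior of $(U,V)$ are both product measures. So the expected relative entropies of the posteriors of $U$ and of $V$ add up to $I(\Pi)$. Applying \eqref{eq:T2} for each value of $\Pi$ gives (i). Since $\E[V'\mid\Pi]=0$, we have $\|\E[V\mid\Pi]\|_F^2\le\E[\|V-V'\|_F^2\mid\Pi]$. Adding the corresponding bound for $U$ gives (ii).
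\end{proof}

Call $\Pi$ \emph{clean} if, for each of its values and every $Z\in\R^{n\times n}$ with $\|Z\|_F=1$, the posterior variances of $\langle Z,U\rangle$ and $\langle Z,V\rangle$ are at most $\delta$. The empty transcript is clean, since both variances equal $1/n$, and its posterior mean is $0$.

\begin{lem}\label{lem:clean}
Symbols can be appended to each message of the protocol so that the transcript is clean at the end of every message and the final transcript $\Pi$ has $I(\Pi)\le2I_0$.
\end{lem}
\begin{proof}
Suppose Alice has just finished a message; Bob's case is symmetric. While some $X=\langle Z,U\rangle$ with $\|Z\|_F=1$ has posterior variance $v>\delta$, she picks such a $Z$ by a fixed rule. She then sends the integer $\nu$ nearest to $(X-\bar X)/\sqrt\delta$, where $\bar X$ is the posterior mean of $X$. The original protocol ignores these symbols.

Condition on the history before such a symbol. Then $\E\nu^2\le(\sqrt{v/\delta}+1/2)^2\le9v/(4\delta)$. The symbol confines $X$ to an interval of length $\sqrt\delta$. So the resulting change $\Delta$ of the posterior mean of $W$ satisfies $\E\|\Delta\|_F^2\ge v-\delta/4\ge3v/4$. Hence
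\[
\E(1+\nu^2)\le(6/\delta)\,\E\|\Delta\|_F^2\ .
\]
The posterior means form a martingale that starts at $0$ and has squared Frobenius norm at most $2n$. Its increments are orthogonal. So the expected number of appended symbols is finite, and
\[
\E\sum_{\text{appended }\nu}(1+\nu^2)\le(6/\delta)\,\E\|M(\Pi)\|_F^2<\infty\ .
\]
The original bits and the earlier appended symbols determine whether another symbol follows, and $\sum_{\nu\in\mathbb Z}\exp(-1-\nu^2)<1$. By Gibbs' inequality, the left side therefore bounds the entropy of the appended symbols given the original bits. With Lemma \ref{lem:transport}(ii),
\[
I(\Pi)\le I_0+\frac6\delta\cdot\frac{10I(\Pi)}n=I_0+\frac{I(\Pi)}2\ .
\]
Since $I(\Pi)$ is finite, the claim follows.
\end{proof}

From now on the protocol includes these symbols. Its output and its number of messages are unchanged.

\subsection{Powers of the posterior mean}\label{sec:powers}
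For a random vector $y\in\R^{2n}$ and a transcript $\Pi$, define
\[
[y]_\Pi=\sup\big\{\|Py\|_{L^2}:\ P\text{ is an orthogonal projector of rank at most }j\text{ determined by }\Pi\big\}\ .
\]
This seminorm measures how much of $y$ an observer of $\Pi$ can locate. It is at most $\|y\|_{L^2}$, and it does not decrease when $\Pi$ is extended.

The next lemma says that a hidden vector stays hidden when the other party's matrix is applied to it, even if the vector itself is then disclosed. It is essential that the coefficient of $[y]_\Pi$ is exactly one.

\begin{lem}\label{lem:step}
Let $\Pi$ be a transcript with $I(\Pi)\le\zeta^4n^2$. Let $y$ be a function of $(\Pi,U)$, supported on the last $n$ coordinates, with $\|y\|\le2$. Let $\tilde y$ be $y$ rounded toward zero to multiples of $1/n$, and put $\Pi'=(\Pi,\tilde y)$. Then
\[
\|y-\tilde y\|\le\zeta,\qquad I(\Pi')\le I(\Pi)+2n\ln n,\qquad[W\tilde y]_{\Pi'}\le[y]_\Pi+11\zeta\ .
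\]
The same holds for a function of $(\Pi,V)$ supported on the first $n$ coordinates.
\end{lem}
\begin{proof}
The rounding error is at most $n^{-1/2}$, and $\tilde y$ takes at most $(4n+1)^n$ values. This gives the first two claims.

Let $P_0$ project onto the top $j$ eigenvectors of $\E[yy^\top\mid\Pi]$, chosen within the last $n$ coordinates. Write $y-P_0y=(0,w)$. That matrix has trace at most $4$, so $\E[ww^\top\mid\Pi]\preceq(4/j)I$. With $V'$ from Lemma \ref{lem:transport},
\[
W\tilde y=W(\tilde y-y)+WP_0y+(V'w,0)+((V-V')w,0)\ .
\]
Let $P$ be a projector of rank at most $j$ determined by $\Pi'$. The first two terms have $L^2$ norms at most $\zeta$ and $[y]_\Pi$. The pair $(P,w)$ is a function of $(\Pi,U)$, and $V'$ is Haar distributed and independent of it. Thus
\[
\E\|P(V'w,0)\|^2\le4j/n\le8\zeta^2\ .
\]
Given $\Pi$, the vector $w$ is independent of $V-V'$. Thus
\[
\E\|(V-V')w\|^2\le\frac4j\,\E\|V-V'\|_F^2\le\frac{40I(\Pi)}{nj}\le40\zeta^2\ .
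\]
It remains to note that $1+\sqrt8+\sqrt{40}\le11$.
\end{proof}

\begin{lem}\label{lem:powers}
Let $\Pi$ be a clean transcript with $I(\Pi)\le2n^2\lambda^{-220}$, and let $M=M(\Pi)$. If $a$ is determined by $\Pi$ and $\|a\|\le1$, then
\[
[(W^t-M^t)a]_\Pi\le\eta\qquad\text{for }0\le t\le T_*\ .
\]
\end{lem}
\begin{proof}
We use the identity
\[
(W^t-M^t)a=\sum_{i=0}^{t-1}W^i(W-M)M^{t-1-i}a\ .
\]
Fix $i$, and split $(W-M)M^{t-1-i}a$ into its parts on the first and on the last $n$ coordinates. Each part $y$ has one of the two forms in Lemma \ref{lem:step}. The vector $M^{t-1-i}a$ is determined by $\Pi$ and has norm at most one. So cleanness, applied to rank-one matrices $Z$, gives $\E[yy^\top\mid\Pi]\preceq\delta I$. Hence $[y]_\Pi\le\sqrt{j\delta}\le16\zeta$.

The vector $W\tilde y$ produced by Lemma \ref{lem:step} again has one of those two forms, now relative to $\Pi'$. We can therefore apply the lemma $i$ times in succession, and \eqref{eq:budget} keeps the information within its limit. The final vector is within $i\zeta$ of $W^iy$, and its seminorm for the final transcript is at most $16\zeta+11i\zeta$. Since that transcript extends $\Pi$, we get $[W^iy]_\Pi\le16(i+1)\zeta$. Summing over $i$ and over the two parts gives at most $32t^2\zeta\le128\lambda^{-22}\le\eta$.
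\end{proof}

\subsection{The progress of a protocol}\label{sec:phases}
Lemma \ref{lem:powers} concerns a single moment of the protocol. We now use the fact that the parties speak one at a time.

Let $\Pi_0$ be the empty transcript, and write $M_s=M(\Pi_s)$. For $s\ge1$, let $\Pi_s$ be the transcript at the first end of a message after $\Pi_{s-1}$ at which the posterior mean is at Frobenius distance at least $1/16$ from $M_{s-1}$. If there is no such moment, let $\Pi_s$ be the final transcript. Every $\Pi_s$ is clean and has $I(\Pi_s)\le2I_0$. Put $\Delta_s=M_s-M_{s-1}$.

Just before the last message of phase $s$, the posterior mean was within $1/16$ of $M_{s-1}$. That message changed only one of the two off-diagonal blocks. So one block of $\Delta_s$ has norm at most $1/16$, and the other has norm at most $2$. Consequently
\begin{equation}\label{eq:delta}
\|\Delta_s\|\le2,\qquad\|\Delta_s^2\|\le1/8\ .
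\end{equation}

The next lemma shows that $h$ phases advance the protocol by about $5h$ powers at most. Errors grow exponentially in $h$ within such a group of phases, but they only add from one group to the next.

\begin{lem}\label{lem:phases}
For all integers $s,t\ge0$ and $h\ge1$ with $t+5h\le T_*$,
\[
\|M_{s+h}^{\,t+5h}e\|_{L^2}\le\|M_s^{\,t}e\|_{L^2}+4\cdot3^{-h}+5\cdot10^h\eta\ .
\]
\end{lem}
\begin{proof}
Put $a=M_s^te$. For $0\le i\le h$ and $0\le l\le5h$, define
\[
g_{i,l}=M_{s+i}^{\,l}\big(M_{s+i}^{\,t}e-a\big),\qquad w_{i,l}=W^l(W^te-a)-g_{i,l}\ .
\]
Then $g_{0,l}=0$, $\|g_{i,l}\|\le2$ and $\|w_{i,l}\|\le4$. Also
\[
w_{i,l}=(W^{t+l}-M_{s+i}^{\,t+l})e-(W^l-M_{s+i}^{\,l})a\ ,
\]
so Lemma \ref{lem:powers} gives $[w_{i,l}]_{\Pi_{s+i}}\le2\eta$. For $i\ge1$, writing $M_{s+i}=M_{s+i-1}+\Delta_{s+i}$ gives
\begin{equation}\label{eq:rec}
g_{i,l+1}=\Delta_{s+i}\,g_{i,l}+g_{i-1,l+1}+M_{s+i-1}(w_{i-1,l}-w_{i,l})\ .
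\end{equation}

We bound the last term. Let $P$ project onto the top $j$ right singular vectors of $M_{s+i-1}$. It is determined by $\Pi_{s+i-1}$, and hence also by $\Pi_{s+i}$. Moreover $\|M_{s+i-1}(I-P)\|\le\|M_{s+i-1}\|_F/\sqrt j$. For $w=w_{i-1,l}$ and for $w=w_{i,l}$, Lemma \ref{lem:transport}(ii) and \eqref{eq:budget} therefore give
\[
\|M_{s+i-1}w\|_{L^2}\le\|Pw\|_{L^2}+4\sqrt{20I_0/(nj)}\le2\eta+13\zeta\ .
\]
So the last term of \eqref{eq:rec} has $L^2$ norm at most $4\eta+26\zeta\le5\eta$.

Let $\beta_{i,l}=\|g_{i,l}\|_{L^2}$. Applying \eqref{eq:rec} twice and using \eqref{eq:delta},
\begin{equation}\label{eq:beta}
\beta_{i,l+2}\le\tfrac18\beta_{i,l}+2\beta_{i-1,l+1}+\beta_{i-1,l+2}+15\eta\ .
\end{equation}
We claim that $\beta_{i,l}\le10^i(2^{2-l}+5\eta)$. This is clear if $i=0$ or $l\le1$. For the inductive step, substituting the claim into the right side of \eqref{eq:beta} gives
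\[
10^i\,2^{2-l}\big(\tfrac18+\tfrac1{10}+\tfrac1{40}\big)+5\eta\big(10^i(\tfrac18+\tfrac3{10})+3\big)\le10^i(2^{-l}+5\eta)\ ,
\]
as required. In particular $\beta_{h,5h}\le4\cdot3^{-h}+5\cdot10^h\eta$. The lemma follows because $M_{s+h}^{\,t+5h}e=M_{s+h}^{\,5h}a+g_{h,5h}$ and $\|M_{s+h}\|\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:core}}\label{sec:finish}
Put
\[
T=\Big\lfloor\frac k2\ln\frac1{4\epsilon}\Big\rfloor,\qquad h=\lceil6\ln\lambda\rceil,\qquad R=h\Big\lfloor\frac T{6h}\Big\rfloor\ .
\]
Then $\theta^T\ge\exp(-2T/k)\ge4\epsilon$ and $\frac k4\ln(1/\epsilon)-1\le T\le\lambda$. For large $k_0$ we have $T\ge6h$. Hence $1+5R\le T$ and $R\ge T/12\ge k\ln(1/\epsilon)/50$.

We shall use the series $W^i\xi=\sum_{t\ge0}\theta^tW^{i+t}e$ for $i\le T$. Its terms with $i+t>T_*$ have total norm at most $k\theta^{\lambda^2}\le k\exp(-\lambda)$.

(i) Lemma \ref{lem:powers} for the empty transcript gives $\|\langle e,W^te\rangle\|_{L^2}\le\eta$ for $1\le t\le T_*$. Hence
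\begin{equation}\label{eq:return}
\|\langle e,W^i\xi\rangle\|_{L^2}\le k\eta+k\exp(-\lambda)\le\lambda^{-10}\qquad\text{for }1\le i\le T\ .
\end{equation}
Taking squared norms in $\xi-e=\theta W\xi$ gives
\begin{equation}\label{eq:norm}
(1-\theta^2)\|\xi\|^2=1+2\theta\langle e,W\xi\rangle\ .
\end{equation}
Since $1/k\le1-\theta^2\le2/k$, part (i) follows.

(ii) Start from $M_0e=0$ and apply Lemma \ref{lem:phases} a total of $R/h$ times. Since $3^{-h}\le\lambda^{-6}$, $10^h\le10\lambda^{14}$ and $\|M_R\|\le1$, for every $t\ge T$ we get
\[
\|M_R^{\,t}e\|_{L^2}\le\|M_R^{\,1+5R}e\|_{L^2}\le\lambda\,(4\lambda^{-6}+50\lambda^{-7})\ .
\]
Together with Lemma \ref{lem:powers}, this gives $[W^te]_{\Pi_R}\le5\lambda^{-5}$ for $T\le t\le T_*$. Summing the series,
\begin{equation}\label{eq:hidden}
[W^T\xi]_{\Pi_R}\le5k\lambda^{-5}+k\exp(-\lambda)\le6\lambda^{-4}\ .
\end{equation}

Let $\mathcal E$ be the event that $\Pi_R$ is the final transcript. We claim that $\Pr[\mathcal E]\ge19/20$. If $r\le c_0k\ln(1/\epsilon)$, then $r\le R$ and $\mathcal E$ always holds. Otherwise $I_0\le c_0nk\ln(1/\epsilon)\le50c_0nR$. Outside $\mathcal E$ we have $\|\Delta_s\|_F\ge1/16$ for every $1\le s\le R$. By orthogonality of martingale increments and Lemma \ref{lem:transport}(ii),
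\[
\frac R{256}\,\big(1-\Pr[\mathcal E]\big)\le\sum_{s=1}^R\E\|\Delta_s\|_F^2=\E\|M_R\|_F^2\le\frac{20I_0}n\le1000c_0R\ ,
\]
which proves the claim.

Let $u=\hat\xi/\|\hat\xi\|$ if $\mathcal E$ holds and $\hat\xi\ne0$, and let $u=e$ otherwise. This unit vector is determined by $\Pi_R$. Define
\[
X=2k\,|\langle u,W^T\xi\rangle|+\sum_{i=1}^T|\langle e,W^i\xi\rangle|\ .
\]
By \eqref{eq:return} and \eqref{eq:hidden}, $\E X\le12k\lambda^{-4}+\lambda^{-9}\le13\epsilon\lambda^{-3}$. So $X<\epsilon/2$ with probability at least $19/20$.

It remains to show that $\mathcal E$, $X<\epsilon/2$ and $\|\hat\xi-\xi\|\le\epsilon\sqrt k$ cannot hold together. Suppose they do. Then $\|\hat\xi\|\le2k$, and \eqref{eq:norm} gives $\|\xi\|\ge\sqrt k/2$. From $\xi=\sum_{i<T}\theta^iW^ie+\theta^TW^T\xi$ and the orthogonality of $W$,
\[
\langle\xi,W^T\xi\rangle=\theta^T\|\xi\|^2+\sum_{i<T}\theta^i\langle e,W^{T-i}\xi\rangle\ .
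\]
Replacing the first $\xi$ on the left by $\hat\xi$ changes it by at most $\epsilon\sqrt k\|\xi\|$. Therefore
\[
X\ge\|\xi\|\big(\theta^T\|\xi\|-\epsilon\sqrt k\big)\ge\epsilon k/2\ ,
\]
a contradiction. Hence $\Pr[\|\hat\xi-\xi\|\le\epsilon\sqrt k]\le1/20+1/20$. \qed

\section{Conclusion}
For sharp LPs with sufficiently many nonzeros per row, restarted PDHG is worst-case optimal in data movement among all algorithms in the two models of Section \ref{sec:models}. This holds up to a logarithmic factor for bits. It holds up to a constant for messages and passes, as long as total communication and memory, respectively, stay below $md/\mathrm{poly}(\kappa/\epsilon)$. The results give a formal reason to keep the instance on one device whenever it fits.

Several gaps remain. Our proof needs the row sparsity to exceed a large power of $\kappa/\epsilon$, and it would be valuable to reduce this to a small power of $\kappa\log(1/\epsilon)$. The streaming bound is for a prescribed order of the columns. With large polynomial memory, the number of passes lies between the $m^{1/3}$ of Theorem \ref{thm:sign} and the roughly $m^{1/2}$ of \cite{liu}.

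\appendix
\section{Sign constraints and polynomial memory}\label{app:sign}
In pointer chasing, Alice and Bob hold maps $f_A$ and $f_B$ from a set of size $N$ to itself. Put $f_t=f_A$ for odd $t$ and $f_t=f_B$ for even $t$. Starting from a public element $v_0$, let $v_t=f_t(v_{t-1})$. We use the following weak form of a theorem of Nisan and Wigderson.

\begin{prop}[\cite{nw}]\label{prop:nw}
A randomized protocol that finds $v_D$ with probability $2/3$ using at most $D/2$ messages sends $\Omega(N/D^2-D\log N)$ bits.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:sign}]
Let $g=3a+4$, let $q$ be a large prime, and put $D=\lfloor q/(9g)\rfloor-1$. We encode pointers by Reed--Solomon codewords. The pointers are the $N=q^g$ polynomials over $\mathbb F_q$ of degree less than $g$. Let $\phi(v)\in\{0,1\}^{q^2}$ be the indicator vector of the graph of $v$. It has $q$ ones, and $\langle\phi(v),\phi(v')\rangle<g$ for $v\ne v'$.

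Take variables $x_{t,v}\ge0$ for $0\le t\le D$, with constraints
\[
\sum_v\phi(v)\,x_{0,v}=\phi(v_0),\qquad\sum_v\phi(v)\,x_{t,v}=\sum_v\phi(f_t(v))\,x_{t-1,v}\quad(1\le t\le D)\ .
\]
There are $m=(D+1)q^2\le q^3$ rows, and $\|b\|_1=q$. Setting $x_{t,v_t}=1$ and all other variables to zero is feasible. The columns with even $t$ are known to Alice, and those with odd $t$ are known to Bob. List Alice's columns first.

Suppose $x\ge0$ and $\|Ax-b\|_1\le q/8$. Let $\rho_t$ be the $\ell_1$ norm of the residual in the $t$-th group of rows. Put $\mu_t=\sum_vx_{t,v}$ and $\pi_t=x_{t,v_t}$, with $\mu_{-1}=\pi_{-1}=1$. Summing the rows of group $t$ gives $\mu_t\le\mu_{t-1}+\rho_t/q$, so $\mu_t\le9/8$. Taking their inner product with $\phi(v_t)$ gives $q\pi_t+g\mu_t\ge q\pi_{t-1}-\rho_t$. Hence
\[
\pi_D\ge1-\frac18-(D+1)\,\frac{9g}{8q}\ge\frac34\ .
\]
Since $\mu_D\le9/8$, the pointer $v_D$ is the only $v$ with $x_{D,v}>1/2$.

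A streaming algorithm with $P\le D/8$ passes thus yields a protocol for $v_D$ with at most $2P\le D/4$ messages and $O(Pm^a+\log N)=O(q^{3a+1})$ bits. Proposition \ref{prop:nw} requires $\Omega(q^{3a+2})$ bits, a contradiction for large $q$. Therefore $P>D/8=\Omega_a(m^{1/3})$.
\end{proof}

\end{document}
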